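# A Short Proof of Universal Quantum State Verification via Schmidt Decomposition and Mutually Unbiased Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhu showed that their Schmidt-decomposition protocol verifies every $n$-partite pure state with spectral gap at least $2^{1-n}$, whatever the local dimensions. The existing proofs establish an algebraic relation between two test projectors and then turn it into an operator inequality. Here we give a proof that needs neither step. We write the infidelity and the two failure probabilities in terms of squared norms of three matrices, and observe that every entry of the first matrix is an entry of the second or the third. Using this observation once for each party except the last gives the theorem with its sharp constant. The argument covers unequal local dimensions, vanishing Schmidt coefficients, and arbitrary unbiased bases without case distinctions.

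## 1 Introduction

*Quantum state verification* (QSV) aims to decide from few samples whether a device produces a prescribed pure state [1, 2]. When the state is shared among several parties, the measurements should be local, and the difficulty is to find local tests that detect every possible error. For two parties, Li, Han, and Zhu showed that two tests suffice, one built on the *Schmidt decomposition* (SD) and the other on *mutually unbiased bases* (MUB) [3]; see also Ref. [4]. Fidelity bounds from two complementary bases had appeared earlier in the work of Hofmann [5] and of Bavaresco *et al.* [6].

Li and Zhu extended the bipartite construction recursively to $n$ parties [7]. Their main theorem states that the resulting *SD protocol* has spectral gap at least $2^{1-n}$ for every target state. Ahiable and Winter obtained this bound for essentially the same tests by means of commuting projectors [8], and theirs is the simplest earlier proof that we know. For qubits, other protocols achieve much smaller sample costs, either for almost all states [9, 10] or for all states [11], but those results do not bound the gap of the SD protocol.

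In this work we give a simpler proof of the theorem of Li and Zhu. It rests on two facts about matrices written in the Schmidt basis: an operator diagonal in that basis has no off-diagonal entries, and an operator diagonal in an unbiased basis has a constant diagonal. The first test therefore accounts for the off-diagonal part of any error, and the second for the diagonal part. The proof is contained in Sec. 3.3 and uses no result from the works cited above.

## 2 Quantum state verification

We recall the framework of Refs. [1, 2]. A test for the target state $|\Psi\rangle$ is described by an operator $0\le P_m\le 1$ with $P_m|\Psi\rangle=|\Psi\rangle$, and a state $\rho$ passes it with probability $\operatorname{tr}(P_m\rho)$. Drawing test $m$ with probability $p_m$ gives the *verification operator* $\Omega=\sum_m p_mP_m$. Its *spectral gap*, the difference between its two largest eigenvalues, is

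$$
\nu(\Omega)=\min_{\|\Phi\|=1,\ \langle\Psi|\Phi\rangle=0}\langle\Phi|(1-\Omega)|\Phi\rangle. \tag{1}
$$

Since $1-\Omega\ge\nu(\Omega)(1-|\Psi\rangle\langle\Psi|)$, a state $\rho_r$ of infidelity $\varepsilon_r=1-\langle\Psi|\rho_r|\Psi\rangle$ passes with probability at most $1-\nu(\Omega)\varepsilon_r\le \mathrm{e}^{-\nu(\Omega)\varepsilon_r}$. Hence $N$ independently prepared states of average infidelity at least $\varepsilon$ all pass with probability at most $\mathrm{e}^{-N\nu(\Omega)\varepsilon}$. The number of tests needed to bring this probability down to the significance level $\delta$ thus obeys

$$
N\le\left\lceil\frac{\ln(\delta^{-1})}{\nu(\Omega)\,\varepsilon}\right\rceil. \tag{2}
$$

## 3 Schmidt-decomposition protocol

### 3.1 Protocol and performance

All Hilbert spaces are finite dimensional and all bases are orthonormal. Let $|\psi\rangle\in\mathcal H_A\otimes\mathcal H_B$ be any vector, and let $d=\dim\mathcal H_A$. A basis $\{|a_i\rangle\}$ of $\mathcal H_A$ is a *Schmidt basis* of $|\psi\rangle$ if, for some basis $\{|b_j\rangle\}$ of $\mathcal H_B$, the possibly rectangular coefficient matrix $\psi_{ij}=\langle a_i,b_j|\psi\rangle$ vanishes for $i\ne j$. A second basis of $\mathcal H_A$ is *unbiased* with it if each of its vectors $|a\rangle$ satisfies $|\langle a_i|a\rangle|^2=1/d$ for all $i$. We write

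$$
|\psi_a\rangle=(\langle a|\otimes1)|\psi\rangle
$$

for the conditional vector left by the outcome $|a\rangle$. Conditional vectors are never normalized and may be zero.

Now let $|\Psi\rangle\in\mathcal H_1\otimes\cdots\otimes\mathcal H_n$ be the target state. The SD protocol [7] has one test for each string $\mathbf m\in\{0,1\}^{n-1}$. Starting from $|\psi\rangle=|\Psi\rangle$, the test runs as follows.

1. For $k=1,\dots,n-1$ in turn, take a Schmidt basis $\mathcal B_0$ of $|\psi\rangle$ for the cut between party $k$ and the later parties, together with a basis $\mathcal B_1$ unbiased with it. This pair may depend in any way on the earlier settings and outcomes. Party $k$ measures in $\mathcal B_{m_k}$, and on outcome $|a\rangle$ the vector $|\psi\rangle$ is replaced by $|\psi_a\rangle$.
2. Denote the final vector by $|\Psi_{\mathbf m,\mathbf o}\rangle\in\mathcal H_n$, where $\mathbf o$ lists the outcomes. Party $n$ measures the projector onto the span of this vector and accepts on outcome 1.

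An outcome that is impossible for the target gives $|\psi\rangle=0$, for which every basis is a Schmidt basis. The test then ends in failure, as it does in Ref. [7].

Let $P_{\mathbf m}$ be the operator of this test. The target always passes, and choosing $\mathbf m$ uniformly gives the verification operator $\Omega_{\rm SD}=2^{1-n}\sum_{\mathbf m}P_{\mathbf m}$.

**Theorem 1** (Li and Zhu [7]). *For every pure state $|\Psi\rangle$ of $n\ge2$ parties with arbitrary local dimensions, $\nu(\Omega_{\rm SD})\ge2^{1-n}$. Consequently, verification within infidelity $\varepsilon$ and significance level $\delta$ takes*

$$
N\le\left\lceil2^{n-1}\varepsilon^{-1}\ln(\delta^{-1})\right\rceil \tag{3}
$$

*tests.*

The bound on the gap is sharp [7]; see Appendix A.

### 3.2 Illustration for a two-qubit pure state

The following example is not needed for the proof, but it shows the whole idea. Let $|\Psi\rangle=s_0|00\rangle+s_1|11\rangle$, and let the tested state be $|\Phi\rangle=\sum_{ij}x_{ij}|ij\rangle$. The first party measures the Pauli operator $Z$ or $X$.

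A state passes a test with certainty exactly when each of its conditional vectors is a multiple of the corresponding one of the target. These are the states $(C\otimes 1)|\Psi\rangle$ with $C$ diagonal in the measured basis, that is, $C=\operatorname{diag}(u,v)$ or $C=c+wX$. For suitable numbers $u,v,c,w$, the two failure probabilities are therefore the squared norms of

$$
\begin{pmatrix}x_{00}-us_0&\boxed{x_{01}}\\[2pt] \boxed{x_{10}}&x_{11}-vs_1\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}\boxed{x_{00}-cs_0}&x_{01}-ws_1\\[2pt] x_{10}-ws_0&\boxed{x_{11}-cs_1}\end{pmatrix}.
$$

The four boxed entries are the coefficients of $|\Phi\rangle-c|\Psi\rangle$, whose squared norm is at least the infidelity. So the two failure probabilities add up to at least the infidelity.

### 3.3 Proof of Theorem 1

*Proof.* For any two vectors, let

$$
\Delta(\phi,\psi)=\min_{c\in\mathbb C}\|\phi-c\psi\|^2,
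$$

the squared norm of the component of $\phi$ orthogonal to $\psi$. We claim that, if $\mathcal B_0$ is a Schmidt basis of $\psi$ and $\mathcal B_1$ is unbiased with it, then

$$
\Delta(\phi,\psi)\le\sum_{a\in\mathcal B_0}\Delta(\phi_a,\psi_a)+\sum_{a\in\mathcal B_1}\Delta(\phi_a,\psi_a). \tag{4}
$$

Let $c_a$ attain the minimum in $\Delta(\phi_a,\psi_a)$, and let $C_m=\sum_{a\in\mathcal B_m}c_a|a\rangle\langle a|$ act on the measured party. The conditional vectors of $\phi-C_m\psi$ in the basis $\mathcal B_m$ are $\phi_a-c_a\psi_a$, so the sum over $\mathcal B_m$ equals $\|\phi-C_m\psi\|^2$.

Now regard the vectors as coefficient matrices in the Schmidt bases of $\psi$. Then $\psi$ and $C_0$ are diagonal, and by unbiasedness every diagonal entry of $C_1$ equals $c:=\sum_{a\in\mathcal B_1}c_a/d$. Hence **$\phi-c\psi$ agrees with $\phi-C_0\psi$ off the diagonal and with $\phi-C_1\psi$ on the diagonal.** Summing the squared moduli of the entries gives

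$$
\|\phi-c\psi\|^2\le\|\phi-C_0\psi\|^2+\|\phi-C_1\psi\|^2,
$$

which proves Eq. (4).

Let $|\Phi\rangle$ be a unit vector orthogonal to $|\Psi\rangle$. Apply Eq. (4) at party 1, then to each resulting term at party 2, and so on up to party $n-1$, always with the bases of the protocol. This yields

$$
1=\Delta(\Phi,\Psi)\le\sum_{\mathbf m}\sum_{\mathbf o}\Delta(\Phi_{\mathbf m,\mathbf o},\Psi_{\mathbf m,\mathbf o}), \tag{5}
$$

where $\Phi_{\mathbf m,\mathbf o}$ is the conditional vector of $\Phi$ for the settings $\mathbf m$ and outcomes $\mathbf o$. By the Born rule, the summand is the probability that test $\mathbf m$, applied to $|\Phi\rangle$, produces the outcomes $\mathbf o$ and then fails. The double sum is therefore $2^{n-1}\langle\Phi|(1-\Omega_{\rm SD})|\Phi\rangle$. Thus $\nu(\Omega_{\rm SD})\ge2^{1-n}$ by Eq. (1), and Eq. (3) follows from Eq. (2). $\square$

## 4 Comparison with previous proofs

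Both earlier proofs start by computing the normalized conditional states in the two bases and assembling them into bipartite test projectors $\Pi_0$ and $\Pi_1$. They then take three further steps.

| Step | Li and Zhu [7], using Ref. [3] | Ahiable and Winter [8] | Sec. 3.3 |
|---|---|---|---|
| Relate the two tests | Evaluate $\operatorname{tr}(\Pi_0\Pi_1)=1$ | Multiply out $\Pi_0\Pi_1=\Pi_1\Pi_0=\lvert\Psi\rangle\langle\Psi\rvert$ | Not needed |
| Obtain an inequality | Deduce that the projectors $\Pi_m-\lvert\Psi\rangle\langle\Psi\rvert$ are orthogonal, and bound their sum | Use commutativity to get $(1-\Pi_0)(1-\Pi_1)\ge0$ | Drop terms from a sum of squares |
| Pass to $n$ parties | Induct on conditional verification operators and their gaps | Iterate over a tree of intermediate projectors | Substitute Eq. (4) into itself |

The statement of Eq. (4) is known: it is the scalar form of the bipartite bound $\Pi_0+\Pi_1\le1+|\Psi\rangle\langle\Psi|$ of Refs. [3, 8]. Proceeding one party at a time is also common to all three proofs, since the protocol is defined that way.

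What is new, to our knowledge, is the entrywise proof of Eq. (4). Projecting onto a test amounts to evaluating the optimal coefficients $c_a$. Our comparison of entries holds for arbitrary coefficients, so they never have to be evaluated. This removes the explicit conditional states, the formulas for the projectors, the calculation of their product or overlap, and the step from that calculation to an operator inequality.

Two related ideas deserve mention. Gupta, He, and O'Donnell also follow the conditional states of a pure tested state alongside those of the target, in a telescoping argument for their own protocol [11]. Bavaresco *et al.* also separate diagonal from off-diagonal contributions to the fidelity [6]. Their separation concerns the density matrix, whereas ours concerns the coefficient matrix of the error vector.

## 5 Summary

We gave a short, self-contained proof that the SD protocol has spectral gap at least $2^{1-n}$ for every multipartite pure state, together with the resulting bound on the sample complexity. The proof also explains the constant. At each of the first $n-1$ parties, the Schmidt basis retains the off-diagonal part of the error and the unbiased basis retains the diagonal part. A fair choice between them therefore keeps, on average, at least half of the infidelity, and the last party detects all that remains.

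## Appendix A: Sharpness for GHZ states

Li and Zhu observed that Greenberger–Horne–Zeilinger (GHZ) states attain the bound in Theorem 1 [7, Appendix A.1]. We check this in the present notation. For $d\ge2$ and $\omega=\mathrm e^{2\pi\mathrm i/d}$, take the orthogonal states

$$
|\Psi\rangle=\frac1{\sqrt d}\sum_{j=0}^{d-1}|j\rangle^{\otimes n},\qquad
|\Phi\rangle=\frac1{\sqrt d}\sum_{j=0}^{d-1}\omega^j|j\rangle^{\otimes n}.
$$

Every conditional vector of $|\Psi\rangle$ is a linear combination of the vectors $|j\rangle\otimes\cdots\otimes|j\rangle$. We may therefore take $\mathcal B_0$ to be the computational basis and $\mathcal B_1$ the Fourier basis throughout.

If one of the first $n-1$ parties measures in $\mathcal B_0$ and obtains $j$, then $\Phi_{\mathbf m,\mathbf o}=\omega^j\Psi_{\mathbf m,\mathbf o}$, and the corresponding term of Eq. (5) vanishes. So $|\Phi\rangle$ can fail only the test $\mathbf m=(1,\dots,1)$, which is drawn with probability $2^{1-n}$. Equation (1) gives $\nu(\Omega_{\rm SD})\le2^{1-n}$, and equality follows from Theorem 1.
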